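\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\newtheorem*{con}{Convention}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\hmax}{h_{\max}}

\begin{document}
\title{The Number of Layers in Symmetric Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An integer program on $n$ variables with a transitive symmetry group can be solved by searching $n$ parallel lattice hyperplanes, called layers. We determine how far this extends to finite subgroups of $\GL_n(\Z)$ whose fixed space is a line. The number of layers can be as large as $\exp((1+o(1))\sqrt{n\log n})$, and we use the classification of finite simple groups to show that it cannot be larger. We find all values it takes for solvable groups, and all squarefree and prime power values it takes for arbitrary finite groups. The lower bound comes from products of symmetric groups. For these a single point decides each layer, and yet feasibility is NP-complete.
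\end{abstract}
\maketitle

\section{Introduction}

This paper takes up the layer method of Herr and B\"odi~\cite{HB}. They cut an integer program on $n$ variables into the level sets of its objective function and prove two things. If the symmetry group is transitive, then $n$ of these layers suffice. If it is $(\lfloor n/2\rfloor+1)$-transitive, then one test point per layer suffices. Together these give an algorithm with at most $n$ feasibility tests.

B\"odi, Herr and Joswig~\cite{BHJ} extended this algorithm to signed permutations. Later work has concentrated on the test points. Herr, Rehn and Sch\"urmann determined them for products of symmetric groups~\cite{HRS1} and studied them for transitive groups~\cite{HRS2}. Ladisch and Sch\"urmann~\cite{LS} studied them for finite subgroups of $\GL_n(\Z)$. Such groups appear as soon as equations are eliminated from a program with permutation symmetries.

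We study the other factor in the running time, the number of layers. The layer method applies to every finite group $G\le\GL_n(\Z)$ whose fixed space is a line. It then visits up to $h(G)$ layers, where $h(G)$ is the difference in objective value between consecutive integer points of that line. We show that the bound $n$ fails badly in this generality, and that the correct replacement is
\[
\max_G\,h(G)=\exp\bigl((1+o(1))\sqrt{n\log n}\,\bigr).
\]
More precisely, let $\delta(h)=\sum(p^a-1)$, summed over the prime powers $p^a$ that exactly divide $h$. Every $h$ with $\delta(h)\le n-1$ occurs in dimension~$n$. We prove the converse if $G$ is solvable, if $h$ is a prime power, and if $h$ is squarefree. We do not prove the converse in the remaining cases. The squarefree case and the asymptotic upper bound depend on the classification of finite simple groups.

Our examples also separate the two statements of~\cite{HB}. One test point per layer suffices for them, but feasibility is NP-complete.

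The number $h(G)$ is the order of a class in the first cohomology group of a lattice. The only earlier bound for arbitrary $G$ that we know of comes from the fact that $h(G)$ divides $|G|$. Shramov and Vologodsky~\cite{SV} use this fact to bound torsion on anisotropic tori. It gives $\exp(O(n\log n))$. The function $\delta$ is due to Lorenzini~\cite{Lo} and Edixhoven~\cite{Ed}, who use it to bound component groups of N\'eron models; for cyclic groups our bound is essentially theirs. The same function is the conjectured canonical dimension of a Severi--Brauer variety, where the prime power case is known and the difficulty, as here, lies in combining different primes~\cite{CKM}.

\section{Preliminaries}

We consider integer programs, or IPs, with rational data,
\[
\max\ c^\top x\quad\text{s.t.}\quad Ax\le b,\ x\in\Z^n,
\]
where $c\ne0$. We write $X=\{x\in\R^n\mid Ax\le b\}$ for the feasible region of the corresponding LP.

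\begin{defi}
A finite group $G\le\GL_n(\Z)$ is a \emph{symmetry group} of the IP if $gX=X$ and $c^\top g=c^\top$ for all $g\in G$. A finite group $G\le\GL_n(\Z)$ is \emph{axial} if its fixed vectors in $\R^n$ form a line, the \emph{axis}.
\end{defi}

Let $G$ be axial. The map $\beta(x)=|G|^{-1}\sum_{g\in G}gx$ is a rational projection onto the axis, and it maps every invariant convex set into itself. Every invariant linear form factors through~$\beta$. Hence $G$ determines $c$ up to a scalar, and $c$ does not vanish on the axis.

\begin{con}
We scale $c$ to have coprime integer entries. We write $v$ for the primitive integer vector on the axis with $c^\top v>0$.
\end{con}

\section{Integer-Layers}

As in~\cite{HB}, the \emph{$k$-th layer} is the hyperplane $c^\top x=k$, for $k\in\Z$. Its \emph{center} $z_k$ is the point where it meets the axis.

\begin{defi}
The \emph{layer number} of an axial group $G$ is $h(G)=c^\top v$. The largest layer number of an axial subgroup of $\GL_n(\Z)$ is denoted by $\hmax(n)$.
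\end{defi}

With $h=h(G)$ we have $z_k=(k/h)v$, so $z_k$ is integral exactly if $h$ divides~$k$. For a transitive permutation group, $c=v=(1,\dots,1)^\top$ and $h=n$. The argument for Corollary~13 of~\cite{HB} carries over to all axial groups.

\begin{lem}\label{sift}
Let an IP have an axial symmetry group with layer number $h$, and let the LP have the finite optimal value~$\mu$. If the IP is feasible, its optimal value lies between $h\lfloor\mu/h\rfloor$ and $\lfloor\mu\rfloor$. Hence at most $h$ layers have to be searched. For every axial group there is an IP whose optimal value is $\mu-(h-1)$.
\end{lem}

\begin{proof}
Put $k=h\lfloor\mu/h\rfloor$, and let $x^*$ solve the LP. If $x$ is feasible and $c^\top x<k$, then the integer point $z_k$ lies between $\beta(x)$ and $\beta(x^*)$, and is therefore feasible. For the last claim, take the segment $X=[z_0,z_{h-1}]$.
\end{proof}

The layer number has a meaning outside of optimization as well.

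\begin{rem}\label{cohom}
Let $L=\{x\in\Z^n\mid c^\top x=0\}$. The cohomology sequence of $0\to L\to\Z^n\to\Z\to0$ shows that $h(G)$ is the order of the class of this extension in $H^1(G,L)$. Conversely, if a finite group $G$ acts on a lattice $L$ of rank $n-1$ without non-zero fixed vectors, then every class in $H^1(G,L)$ defines such an extension. So $\hmax(n)$ is the largest order of an element of $H^1(G,L)$, taken over all these pairs $(G,L)$.
\end{rem}

\section{Intransitive Actions}\label{sec:ex}

Consider first the problem of maximizing $k$ subject to
\[
x_1+x_2=k,\quad y_1+y_2+y_3=2k,\quad |x_i-x_j|\le\tfrac12,\quad|y_i-y_j|\le\tfrac12,\quad0\le k\le5.
\]
It is invariant under $\mathrm S_2\times\mathrm S_3$. Eliminating $x_2$ and $y_3$ leaves four variables and an axial group. The LP has value $5$ and the IP has value $0$, so the search runs through six layers.

In general, let $q_1,\dots,q_r\ge2$ be pairwise coprime, and put $h=q_1\cdots q_r$. Choose $0<a_i<q_i$ with $a_i\cdot h/q_i\equiv1\pmod{q_i}$. We use a variable $k$ and $r$ \emph{blocks} of variables $x_{i1},\dots,x_{iq_i}$, subject to
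\begin{equation}\label{eqs}
x_{i1}+\dots+x_{iq_i}=a_ik\qquad(i=1,\dots,r).
\end{equation}
Dropping the last variable of each block identifies the integer solutions with $\Z^n$, where $n=1+\sum(q_i-1)$. The group $\mathrm S_{q_1}\times\dots\times\mathrm S_{q_r}$ permutes the variables within each block, and so becomes a subgroup $\Gamma=\Gamma(q_1,\dots,q_r)$ of $\GL_n(\Z)$. The objective function is~$k$.

\begin{theo}\label{lower}
The group $\Gamma$ is axial with layer number $q_1\cdots q_r$. Moreover, every $h$ with $\delta(h)\le n-1$ is the layer number of an abelian axial subgroup of $\GL_n(\Z)$.
\end{theo}

\begin{proof}
A solution of~\eqref{eqs} is fixed by $\Gamma$ exactly if $x_{ij}=a_ik/q_i$ for all $i,j$. These points form a line. Since $a_i$ is prime to $q_i$, such a point is integral exactly if $k$ is a multiple of every $q_i$.

The same holds for the subgroup generated by one $q_i$-cycle in each block. For the second claim, take this subgroup, with the $q_i$ being the prime power factors of~$h$. It acts in dimension $\delta(h)+1$. If this is less than $n$, add further coordinates and a generator that changes their signs.
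\end{proof}

\subsection*{\textbf{Testing Neighbors}}

For $k\in\Z$ write $a_ik=d_iq_i+\rho_i$ with $0\le\rho_i<q_i$. The choice of the $a_i$ gives
\begin{equation}\label{crt}
k\equiv\sum_i\rho_i\,h/q_i\pmod h,
\end{equation}
and every residue vector $(\rho_1,\dots,\rho_r)$ belongs to exactly one $k$ with $0\le k<h$.

The \emph{neighbors} in a layer are its integer points closest to the center, where distance is measured in all the variables of~\eqref{eqs}. So the set $\neigh_k$ of neighbors in the $k$-th layer consists of the points whose $i$-th block has $\rho_i$ entries $d_i+1$ and all other entries~$d_i$. It is a single orbit of~$\Gamma$. The next lemma follows from~\cite[Corollary~9]{HRS1}. We include the short proof.

\begin{lem}\label{neighbor}
Let an IP have the symmetry group $\Gamma$. If the $k$-th layer contains a feasible integer point, then every point of $\neigh_k$ is feasible.
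\end{lem}

\begin{proof}
Take a feasible integer point $x$ of least norm in the layer. Suppose that $x_{ij}\ge x_{ij'}+2$. Moving one unit from $x_{ij}$ to $x_{ij'}$ gives a point on the segment between $x$ and its image under a transposition. This point is feasible and has smaller norm, a contradiction. Hence $x\in\neigh_k$.
\end{proof}

So $h$ feasibility tests solve the IP once the LP is solved. No method based on such tests can do much better.

\begin{theo}
Consider a deterministic algorithm for IPs with symmetry group~$\Gamma$ that is given an LP solution and otherwise accesses $X$ only by testing integer points for feasibility. On some input it performs at least $h-1$ tests.
\end{theo}

\begin{proof}
Put $X_0=[z_0,z_{h-1}]$, and $X_j=\conv(X_0\cup\neigh_j)$ for $0<j<h$. In each case $z_{h-1}$ solves the LP.

Let $x=\lambda y+(1-\lambda)w$ be an integer point of $X_j$, where $y\in\conv\neigh_j$, $w\in X_0$ and $0\le\lambda\le1$. Two entries in one block of $x$ differ by at most~$\lambda$. If $\lambda<1$, then $x$ lies on the axis, so $x=0$. If $\lambda=1$, then $x\in\neigh_j$. Thus the integer points of $X_j$ are $0$ and those of $\neigh_j$.

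An algorithm that makes fewer than $h-1$ tests on $X_0$ leaves some layer $j$ with $0<j<h$ untouched. It gives the same answer on $X_0$ and $X_j$, although their optimal values are $0$ and~$j$.
\end{proof}

\subsection*{\textbf{Detecting Infeasibility}}

Access to the inequalities does not remove the difficulty. The proof stores truth values in residues, a device familiar from Lagarias~\cite{Lag}. The exponential time hypothesis~\cite{IP} states that, for some $\varepsilon>0$, 3-SAT on $s$ variables cannot be solved in time $O(2^{\varepsilon s})$.

\begin{theo}\label{np}
Deciding feasibility is NP-complete for IPs with a symmetry group $\Gamma(q_1,\dots,q_r)$, where the $q_i$ are part of the input and all inequalities are listed explicitly. Under the exponential time hypothesis, it cannot be done in time $2^{o(\sqrt{n/\log n})}$ times a polynomial in the input size.
\end{theo}

\begin{proof}
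Integer feasibility is in NP. Take a 3-CNF formula on $s$ variables. By the prime number theorem there is an integer $Q=O(s\log s)$ with primes $Q<q_1<\dots<q_{2s}<2Q$. The blocks $2l-1$ and $2l$ stand for the $l$-th variable and its negation. Put
\[
R_{ij}=a_ik-q_ix_{ij},\qquad\theta=\sum_{l=1}^s\frac1{q_{2l}}.
\]
We impose $\theta h\le k\le h-1$ and, for all choices of the second indices,
\[
R_{2l-1,j}+R_{2l,j'}\le1,\qquad R_{i_1j_1}+R_{i_2j_2}+R_{i_3j_3}\le2.
\]
The first family is imposed for every~$l$. The second is imposed for every clause, with $i_1,i_2,i_3$ the blocks of the negations of its literals. This system is invariant under $\Gamma$ and has polynomial size. Its dimension is $n=O(s^2\log s)$.

At a point of $\neigh_k$ we have $\max_jR_{ij}=\rho_i$. By Lemma~\ref{neighbor}, the IP is therefore feasible exactly if some $k$ with $\theta h\le k<h$ satisfies
\[
\rho_{2l-1}+\rho_{2l}\le1,\qquad\rho_{i_1}+\rho_{i_2}+\rho_{i_3}\le2
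\]
for all $l$ and all clauses.

Suppose that $0\le k<h$ and that the first family holds. Then $\sum\rho_i/q_i\le s/Q<1$, so $k/h=\sum\rho_i/q_i$ by~\eqref{crt}. If $\rho_{2l-1}+\rho_{2l}=1$ for every $l$, this is at least~$\theta$. If both residues vanish for some $l$, then
\[
\frac kh<\sum_{l=1}^s\frac1{q_{2l-1}}-\frac1{2Q}\le\theta+\frac1{q_1}-\frac1{q_{2s}}-\frac1{2Q}<\theta .
\]
So the admissible residue vectors are precisely the truth assignments, and the second family says that every clause is satisfied. The last claim follows from $\sqrt{n/\log n}=O(s)$.
\end{proof}

\section{Arbitrary Actions}

We now show that no group needs substantially more layers than those of Section~\ref{sec:ex}. For an axial group $G$, put $W=\{x\in\Q^n\mid c^\top x=0\}$. This $\Q G$-module has dimension $n-1$ and no non-zero fixed vector. The plan is to charge every prime factor of $h(G)$ to irreducible summands of~$W$.

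\begin{defi}
Let $G$ be a finite group, $U$ a finite-dimensional $\Q G$-module, and $L$ an invariant lattice spanning~$U$. We write $\Pi(U)$ for the set of primes $p$ such that $L/pL$ has a trivial composition factor.
\end{defi}

By the Brauer--Nesbitt theorem, $\Pi(U)$ does not depend on~$L$. In particular, $\Pi(U\oplus U')=\Pi(U)\cup\Pi(U')$.

\begin{rem}\label{divides}
If a subgroup $N\le G$ fixes no non-zero vector of $U$, then every $p\in\Pi(U)$ divides $|N|$. Indeed, $\sum_{g\in N}g$ annihilates $U$, and it acts as $|N|$ on a trivial composition factor of $L/pL$.
\end{rem}

\subsection*{\textbf{A Single Prime}}

We use Ehrhart's theorem~\cite{BR}: if $P$ is a polytope of dimension $d$ with vertices in a lattice $M$, then $|kP\cap M|$ is a polynomial of degree $d$ in the integer $k\ge0$. Its value at $0$ is~$1$.

\begin{theo}\label{onep}
Let $G\le\GL_n(\Z)$ be axial, and let $q=p^a$ be a prime power dividing $h(G)$. Let $W_p$ be the sum of the irreducible submodules $U\subseteq W$ with $p\in\Pi(U)$. Then $q-1\le\dim W_p$. In particular, $q\le n$.
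\end{theo}

\begin{proof}
Write $W=W_p\oplus W'$ with a submodule $W'$, so that $p\notin\Pi(W')$. Let $M$ be the image of $\Z^n$ under the projection onto $\Q v\oplus W_p$ along~$W'$. This projection commutes with $G$ and preserves $c^\top x$. We have $M\cap\Q v=\Z v'$, where $v=tv'$ for an integer $t\ge1$.

We claim that $p$ does not divide~$t$. Choose $w\in W'$ with $y=v'+w\in\Z^n$, and put $L'=\Z^n\cap W'$. Then $tw=ty-v$ and all $gw-w=gy-y$ lie in~$L'$. If $p$ divides $t$, the class of $tw$ in $L'/pL'$ is therefore fixed by~$G$. This class is non-zero, since otherwise $v/p=(t/p)y-(t/p)w$ would be integral. This contradicts $p\notin\Pi(W')$. Hence $q$ divides the integer $c^\top v'=h(G)/t$.

Choose $z\in M$ with $c^\top z=1$, and put $P=\conv(Gz)$. The polynomial $E(k)=|kP\cap M|$ has degree at most $\dim W_p$. If $O$ is an orbit of $G$ in $kP\cap M$, the sum of its points lies in $\Z v'$ and has objective value $k|O|$. So $q$ divides $k|O|$. For $0<k<q$ it follows that $p$ divides the size of every orbit, and hence divides $E(k)$. Since $E(0)=1$, we get
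\[
\sum_{k=0}^{q-1}(-1)^k\binom{q-1}{k}E(k)\equiv1\pmod p .
\]
This sum vanishes for all polynomials of degree less than $q-1$. Thus $\deg E\ge q-1$.
\end{proof}

For solvable groups, different primes are charged to different summands.

\begin{cor}\label{solv}
If $G\le\GL_n(\Z)$ is axial and solvable, then $\delta(h(G))\le n-1$.
\end{cor}

\begin{proof}
Let $U\subseteq W$ be irreducible. The image of $G$ in $\GL(U)$ is non-trivial and solvable, so it has a normal subgroup $N\ne1$ of prime power order. The vectors fixed by $N$ form a proper submodule of $U$, which must be zero. By Remark~\ref{divides}, $|\Pi(U)|\le1$. Hence the sum of the spaces $W_p$ is direct, and Theorem~\ref{onep} gives the claim.
\end{proof}

\subsection*{\textbf{Simple Groups}}

In general one summand can serve several primes. For instance, the sum-zero vectors in $\Q^m$ form a module for $\mathrm A_m$, $m\ge5$, which we call the \emph{standard} module. It serves exactly the primes dividing~$m$, since its reduction modulo any other prime is irreducible and non-trivial.

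To limit such sharing we need two facts. The first concerns primes that divide the group order only once. It is part of Brauer's theory of blocks of defect one~\cite{Br}; see also~\cite[Chapter~11]{Nav}.

\begin{theo}[Brauer]\label{brauer}
Let a finite group have a Sylow $p$-subgroup $P$ of order~$p$. Let $\Psi$ be the character of the projective cover of the trivial module in characteristic~$p$. Then $\Psi=1+\psi_1+\dots+\psi_t$, where $t\ge1$ and the $\psi_i$ are Galois conjugate irreducible characters. If $t\ge2$, they are the exceptional characters of the principal block. In that case their values on $P\setminus\{1\}$ are, up to sign, sums of $(p-1)/t$ distinct primitive $p$-th roots of unity, and hence irrational.
\end{theo}

The second fact says that the remaining primes are small. It is the only place where the classification enters.

\begin{lem}\label{cfsg}
Let $S$ be a non-abelian finite simple group, and let $\chi\ne1$ be an irreducible complex character of degree~$f$. If $p$ is an odd prime and $p^2$ divides $|S|$, then $p^2\le2f+1$, unless $S=\mathrm A_m$ and $\chi$ is the character of the standard module.
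\end{lem}

\begin{proof}
The only such groups with $f\le3$ are $\mathrm A_5$ and $\PSL_2(7)$, see~\cite{Bl}, and their orders are not divisible by~$9$. This settles $p=3$. Let $p\ge5$.

\emph{Alternating groups.} If $S=\mathrm A_m$, then $m\ge2p\ge10$. The character $\chi$ lies under a non-linear irreducible character of $\mathrm S_m$ of degree at most $2f$. By Rasala~\cite{Ra}, that character either restricts to the standard one or has degree at least $m(m-3)/2\ge p(2p-3)\ge p^2$.

\emph{Groups covered by the Atlas.} Let $S$ be sporadic, or one of ${}^2F_4(2)'$, $\mathrm P\Omega_8^+(2)$, $G_2(4)$, $F_4(2)$, ${}^2E_6(2)$. The orders and least degrees in~\cite{Atlas} show that either $p=5$ and $f\ge14$, or $p=7$ and $f\ge51$, or $p\le13$ and $f\ge1333$.

\emph{Remaining groups of Lie type.} Let $q$ be the field size. The last column of the following table is a weakened form of the bounds of Landazuri and Seitz~\cite{LaSe,SZ}. The exceptions to those bounds have either just been treated, or their order is not divisible by the square of a prime $p\ge5$.
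\[
\begin{array}{l|l|l}
S&p^2\le&f\ge\\\hline
\PSL_2(q),\ q\text{ odd}&q&(q-1)/2\\
\PSL_2(q),\ q\text{ even}&q+1&q-1\\
\PSL_m(q),\ m\ge3&2q^{m-1}-1&q^{m-1}-1\\
\mathrm{PSU}_m(q),\ m\ge3&\max\{q^{m-1},(q+1)^2\}&(q^m-q)/(q+1)\\
B_m,\,C_m,\,D_m,\,{}^2D_m,\ q\text{ odd}&q^m&(q^m-1)/2\\
C_m,\,D_m,\,{}^2D_m,\ q\text{ even}&2q^m&q^m\\
{}^2B_2&2q&q\\
G_2,\ {}^2G_2&(q+1)^2&q(q-1)\\
{}^3D_4,\ F_4,\ {}^2F_4&(q^2+q+1)^2&q^3(q^2-1)\\
E_6,\ {}^2E_6,\ E_7,\ E_8&4q^8&q^9
\end{array}
\]
Here $m\ge2$ for $C_m$, $m\ge3$ for $B_m$, and $m\ge4$ for $D_m$ and ${}^2D_m$. Each row yields $p^2\le2f+1$. Where the bound $(q+1)^2$ is used, note that $p\ge5$ forces $q\ge4$.

It remains to verify the middle column. Suppose first that $p$ divides~$q$. Then $p^2$ divides $q$ for $\PSL_2(q)$, the group ${}^2B_2(q)$ does not occur, and $p\le q$ is enough in all other rows. So assume that $p$ does not divide~$q$.

For $\PSL_2(q)$, the number $p^2$ divides $q-1$ or $q+1$. These are even if $q$ is odd, which gives the first two rows.

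For $\PSL_m(q)$, the number $p^2$ divides $\prod_{i=2}^m(q^i-1)$. Let $e$ be the order of $q$ modulo~$p$. If $e=1$, then $p<q$. Otherwise $p$ divides $u=(q^e-1)/(q-1)<2q^{e-1}$. If $2e\le m$, then $p^2<4q^{m-2}\le2q^{m-1}$. If $2e>m$, only one factor of the product is divisible by $p$, so $p^2$ divides $u$, and $u<2q^{m-1}$. For $\mathrm{PSU}_m(q)$ we replace $q$ by $-q$. Now $e=1$ gives $p\le q+1$, and otherwise $|u|\le q^{e-1}$ gives $p^2\le q^{m-1}$.

For the other classical groups, $p^2$ divides $\prod_{i=1}^m(q^{2i}-1)$. Let $e$ be the order of $q^2$ modulo~$p$. Then $p$ divides exactly one number $u\in\{q^e-1,q^e+1\}$. Either $2e\le m$, or $e\le m$ and $p^2$ divides~$u$. For odd $q$, the odd part of $u$ is at most $q^e$, so $p^2\le q^m$. For even $q$ we get $p^2\le(q^{m/2}+1)^2\le2q^m$, as $q^m\ge8$.

For ${}^2B_2(q)$, the number $p^2$ divides one of the pairwise coprime numbers $q-1$ and $q\pm\sqrt{2q}+1$, each of which is at most $2q$.

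In the last three rows, $|S|$ divides a power of $q$ times a product of cyclotomic values $\Phi_e(q)$. Two of these with different indices are both divisible by $p$ only if the quotient of the indices is a power of~$p$. For $p\ge5$ this happens only in the last row, and then $p\le7$. Otherwise $p$ divides a repeated factor, or $p^2$ divides a factor that is not repeated. In these three rows, the repeated factors are at most $q+1$, $q^2+q+1$ and $2q^4$, respectively. The other factors are at most $q^2+q+1$, $q^4+1$ and $2q^8$, respectively. This gives the stated bounds.
\end{proof}

\subsection*{\textbf{Several Primes}}

We can now show that sharing a summand among several primes never saves a dimension.

\begin{theo}\label{share}
Let $G$ be a finite group and $U$ a non-trivial irreducible $\Q G$-module. Then
\[
\sum_{p\in\Pi(U)}(p-1)\le\dim U .
\]
\end{theo}

\begin{proof}
We use induction on $|G|$ and may assume that $U$ is faithful. Suppose that $N$ is a normal subgroup with $1\ne N\ne G$. By Clifford's theorem, the restriction of $U$ to $N$ is a direct sum of conjugates of one non-trivial irreducible $\Q N$-module $U_1$. Conjugate modules have the same set~$\Pi$. Hence $\Pi(U)\subseteq\Pi(U_1)$, and induction applies. So let $G$ be simple.

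By Remark~\ref{divides}, every $p\in\Pi(U)$ divides $|G|$. An element of order $p$ then shows that $\dim U\ge p-1$. We may therefore assume $|\Pi(U)|\ge2$. Then $G$ is non-abelian and, again by Remark~\ref{divides}, every Sylow subgroup fixes a non-zero vector of~$U$.

If $U$ is the standard module of $\mathrm A_m$, the primes in $\Pi(U)$ divide $m$, and the sum is at most $m-1$. We exclude this case from now on.

Let $\chi$ be an irreducible complex constituent of $U$, let $f$ be its degree, and let $K$ be its field of values. The constituents of $U$ are the Galois conjugates of $\chi$, so
\[
\dim U\ge[K:\Q]\,f .
\]

Take $p\in\Pi(U)$ with a Sylow subgroup $P$ of order~$p$. Then $p$ is odd, since a group of twice odd order has a subgroup of index two. Some Galois conjugate of $\chi$ contains the trivial Brauer character. By Brauer reciprocity it is one of the $\psi_i$ in Theorem~\ref{brauer}, so all $\psi_i$ are conjugates of~$\chi$. Each of them therefore contains the trivial character of~$P$. As $\Psi$ restricts to a multiple of the regular character of $P$, we obtain
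\begin{equation}\label{proj}
1+tf=p\,b\qquad\text{for an integer }b\ge1+t.
\end{equation}

We split $\Pi(U)$ into three parts.

\emph{1) Sylow subgroup of order $p$, and $t=1$.} By~\eqref{proj}, each such $p$ divides $f+1$ and satisfies $2p\le f+1$. A single prime of this kind thus contributes at most $(f-1)/2$. Two or more distinct odd primes satisfy $\sum(p-1)\le\frac12\prod p-1$. For two primes this is the inequality $(p-2)(p'-2)\ge2$, and each further prime increases the right side by more than the left. Since $\prod p\le f+1$, this part contributes at most $(f-1)/2$ in every case.

\emph{2) Sylow subgroup of order $p$, and $t\ge2$.} Let $s$ be the number of these primes. By~\eqref{proj}, each is less than $f$, so they contribute at most $s(f-1)$. For each of them, $\chi$ has an irrational value on~$P$. So $K$ contains a subfield of the $p$-th cyclotomic field other than~$\Q$. These fields are linearly disjoint, whence $[K:\Q]\ge2^s$.

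\emph{3) Primes whose square divides $|G|$.} If no odd prime is among them, they contribute at most~$1$. Otherwise let $p_0$ be the largest. By Lemma~\ref{cfsg} they contribute at most
\[
1+2+4+6+\dots+(p_0-1)=1+\frac{p_0^2-1}4\le1+\frac f2 .
\]

Adding the three parts gives at most $(s+1)f+\frac12$. The sum is an integer, so it is at most $(s+1)f\le2^sf\le\dim U$.
\end{proof}

\begin{cor}\label{rad}
If $G\le\GL_n(\Z)$ is axial, then $\sum_{p\mid h(G)}(p-1)\le n-1$.
\end{cor}

\begin{proof}
Write $W=U_1\oplus\dots\oplus U_l$ with irreducible summands, all of which are non-trivial. By Theorem~\ref{onep}, every prime factor of $h(G)$ lies in some $\Pi(U_i)$. Now add the inequalities of Theorem~\ref{share}.
\end{proof}

\subsection*{\textbf{The Maximal Number of Layers}}

Theorems~\ref{lower} and~\ref{onep} and Corollaries~\ref{solv} and~\ref{rad} combine to the following exact criterion.

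\begin{cor}\label{exact}
A positive integer $h$ is the layer number of a solvable axial subgroup of $\GL_n(\Z)$ if and only if $\delta(h)\le n-1$. If $h$ is squarefree or a prime power, the same holds without the word ``solvable''.
\end{cor}

These bounds also determine the growth of the maximum over all axial groups.

\begin{cor}\label{main}
We have $\hmax(n)=\exp\bigl((1+o(1))\sqrt{n\log n}\,\bigr)$.
\end{cor}

\begin{proof}
Let $F(N)$ be the largest product of pairwise coprime positive integers with sum at most~$N$. Landau~\cite{Lan} proved that $\log F(N)\sim\sqrt{N\log N}$. Theorem~\ref{lower} gives $\hmax(n)\ge F(n)$.

Conversely, let $h$ be a layer number in dimension $n$ with $r$ distinct prime factors. Corollary~\ref{rad} gives $r(r+1)/2\le n-1$. So these primes have sum at most $n+\sqrt{2n}$, and their product is at most $F(n+\sqrt{2n})$.

By Theorem~\ref{onep}, every prime power dividing $h$ is at most~$n$. Hence only primes up to $\sqrt n$ can divide $h$ more than once. There are $O(\sqrt n/\log n)$ of them, and each contributes a factor of at most~$n$. Therefore
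\[
h\le F(n+\sqrt{2n})\,e^{O(\sqrt n)},
\]
which proves the claim.
\end{proof}

\section{Conclusion}

A one-dimensional fixed space reduces a symmetric LP to a problem on a line, whatever the group. For the IP it confines the search to $h(G)$ layers. Transitivity makes this number equal to $n$, whereas its maximum over all axial groups is $\exp((1+o(1))\sqrt{n\log n})$. The large values cannot be avoided by a better search: for the groups $\Gamma$ each layer is decided by one point, yet a deterministic method using only an LP solution and tests of integer points needs $h-1$ tests in the worst case, and the explicit problem is NP-complete.

One question remains open. We expect that $\delta(h(G))\le n-1$ holds for every axial group, which would determine $\hmax(n)$ exactly. By Corollary~\ref{exact}, a counterexample would have to be non-solvable, with a layer number that is neither squarefree nor a prime power.

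\end{document}
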